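\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{How many borders can a categorical stream have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Exact likelihood-based change point detectors save time and space by keeping
only the border indices of a stream, that is, the vertices of the convex hull
of its prefix counts. A binary stream of length $n$ has $\bigO{n^{2/3}}$
borders, however it was generated. We ask what remains of this guarantee when
the stream uses $d \geq 3$ symbols, where the classical bounds for lattice
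polytopes give nothing below $n$. We show that a polynomial saving survives for
every $d$, and that its exponent decays factorially: the largest possible number
of borders is $\Omega(n^{1 - 2/(d + 1)!})$ and $\bigO{n^{1 - 1/T_d}}$, where
$T_d = \lceil (\eu - 2)\, d \cdot d! \rceil$. The two savings in the exponent
differ by a factor of less than $1.44$ for all $d$. For three symbols the
exponents are $11/12$ and $12/13$. The upper bound holds for the convex hull of
any lattice walk of length $n$ in $\Z^d$. The lower bound extends from borders
to all algorithms: any one-pass method that finds the optimal split, even a
randomized one, needs $\Omega(n^{1 - 2/(d + 1)!})$ bits of memory.
\end{abstract}

\section{Introduction}

A standard test for a change in a data stream splits the observed entries in
two, fits a model to each part, and maximizes the likelihood over the position
of the split. Most positions can be discarded for good, since no future data can
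make them better than all the others. The cost of an exact online detector is
governed by the number of positions that remain.

For binary streams, Tatti~\cite{tatti} calls the remaining positions
\emph{borders}, and uses the fact that $n$ entries have only $\bigO{n^{2/3}}$ of
them~\cite{calders}. This guarantee needs no statistical assumption, so it also
covers drifting, dependent and adversarial data. Its source is arithmetic: the
borders are the corners of a convex lattice polygon, and there are few short
lattice vectors to serve as edges. With real-valued entries every index can be a
border.

The same pruning rule is valid for categorical streams, and more generally for
multivariate exponential families~\cite{mdfocus}. There it has been analyzed for
independent and identically distributed data. In this paper we ask for the worst
case. \emph{How many borders can a stream of length $n$ over $d$ symbols have?}
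In geometric terms, how many vertices can the convex hull of a monotone lattice
path with $n$ steps in $\Z^d$ have? For $d \geq 3$ we know of no earlier bound
that is $o(n)$.

Let $B_d(n)$ be this maximum. Our main result is that
\begin{equation}
\label{eq:main}
	B_d(n) \in \Omega\big(n^{1 - 2/(d + 1)!}\big)
	\quad\text{and}\quad
	B_d(n) \in \mathcal{O}\big(n^{1 - 1/T_d}\big),
\end{equation}
where $T_d = \lceil (\eu - 2)\, d \cdot d! \rceil$. The first exponents are as
follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
symbols $d$ & 2 & 3 & 4 & 5 \\
\midrule
lower bound & $2/3$ & $11/12$ & $59/60$ & $359/360$ \\
upper bound & $2/3$ & $12/13$ & $68/69$ & $430/431$ \\
\bottomrule
\end{tabular}
\end{center}
We do not obtain the exact exponent for $d \geq 3$. However,
$T_d \leq (\eu - 2)(d + 1)!$, so its distance from 1 is between
$1.39/(d + 1)!$ and $2/(d + 1)!$ for every $d$.

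For the upper bound, we find a difference that occurs often between consecutive
borders and project along it. The borders at which this difference starts stay
in convex position, so we can repeat the step until one dimension is left. For
the lower bound, we visit vertices of a zonotope whose generators have $d - 1$
different scales, in the order of an odometer.

One may hope that a better summary than the list of borders avoids the lower
bound. We show that none does. Every one-pass algorithm for the optimal split
needs $\Omega(n^{1 - 2/(d + 1)!})$ bits, while the borders fit in
$\bigO{n^{1 - 1/T_d} \log n}$ bits.

Section~\ref{sec:prel} fixes the notation and defines borders for a general
alphabet. We prove the upper bound in Section~\ref{sec:upper}, the lower bound in
Section~\ref{sec:lower}, and the memory bound in Section~\ref{sec:memory}.
Earlier work is discussed in Section~\ref{sec:related}, and open questions in
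Section~\ref{sec:conclusions}.

\section{Preliminaries and problem definition}\label{sec:prel}

Throughout, $d \geq 2$ is fixed, and constants, including those hidden in
asymptotic notation, depend only on $d$. For vectors, subscripts denote
coordinates and superscripts denote positions in a list. We write $\norm{x}$ for
the maximum norm, and $\abs{x} = \sum_c x_c$ if $x$ is non-negative. A finite set
is in \emph{convex position} if none of its points is a convex combination of the
others.

Let $S = s_1, \ldots, s_n$ be a sequence over $\set{1, \ldots, d}$. For
$i = 0, \ldots, n$, the \emph{count vector} $P^i \in \Z^d$ records how often each
symbol occurs in $s_1, \ldots, s_i$. The maximal log-likelihood of a categorical
variable on a segment with counts $x$ is
\[
	\ell(x) = \sum_{c = 1}^d x_c \log \frac{x_c}{\abs{x}},
\]
where terms with $x_c = 0$ vanish. The following problem is the one studied
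in~\cite{tatti} when $d = 2$, except that we name a split by the number of
entries preceding it.

\begin{problem}[\textsc{Change}]
Given $S$, find $i \in \set{0, \ldots, n}$ maximizing the score
\[
	q(i) = \ell(P^i) + \ell(P^n - P^i) - \ell(P^n).
\]
\end{problem}

To compare averages of intervals, we assign numbers to the symbols.

\begin{definition}
An index $i \in \set{0, \ldots, n}$ is a \emph{border} if the symbols can be
given real weights so that each interval ending at $s_i$ has a smaller average
weight than each interval starting at $s_{i + 1}$. We write $B_d(n)$ for the
largest number of borders in a sequence of length at most $n$.
\end{definition}

The indices $0$ and $n$ are always borders. For $d = 2$ we recover the borders
of~\cite{tatti}, taken for both the sequence and its flipped version. The next
proposition is known~\cite{mdfocus,tatti}; a short proof is in the Appendix.

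\begin{proposition}
\label{prop:hull}
An index $i$ is a border if and only if $P^i$ is a vertex of
$\conv\set{P^0, \ldots, P^n}$. Some border solves \textsc{Change}.
\end{proposition}

When a new entry arrives, the new hull is spanned by the old vertices and the new
count vector. Hence the count vectors of the current borders are all that an
exact detector has to remember.

\section{Bounding the number of borders}\label{sec:upper}

In the plane, a set in convex position contains at most two pairs with a given
non-zero difference. In higher dimensions there is no such limit, as a prism
shows. What remains true is that these pairs form a configuration in convex
position of one dimension less.

\begin{proposition}
\label{prop:project}
Let $V$ be a set in convex position in a real vector space, let $g \neq 0$, and
set $W = \set{v \in V \mid v + g \in V}$. Then the images of the points of $W$
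modulo $\R g$ are distinct and in convex position.
\end{proposition}

\begin{proof}
Otherwise we can write some $v \in W$ as $v = z + tg$, where $t \in \R$ and $z$
is a convex combination of $W \setminus \set{v}$. Note that
\[
	z \in \conv(V \setminus \set{v})
	\quad\text{and}\quad
	z + g \in \conv(V \setminus \set{v + g}).
\]
If $t \geq 0$, then $v$ lies on the segment from $z$ to $v + g$, and so
$v \in \conv(V \setminus \set{v})$. If $t < 0$, then $v + g$ lies on the segment
from $v$ to $z + g$, and so $v + g \in \conv(V \setminus \set{v + g})$. Both
cases contradict the convex position of $V$.\qed
\end{proof}

We will apply this proposition up to $d - 1$ times. The losses accumulate
according to the following recurrence.

\begin{proposition}
\label{prop:recurrence}
Let $a_1 = 1$ and $a_{j + 1} = (d - j + 1)a_j + A_j$, where
$A_j = a_1 + \cdots + a_j$. Then $a_d = T_d$.
\end{proposition}

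\begin{proof}
Let $b_r = \sum_{i = 2}^r r!/i!$, so that $b_1 = 0$ and $b_r = rb_{r - 1} + 1$.
Writing $r = d - j + 1$, define $\Phi_j = (1 + (r - 1)b_r)a_j + b_rA_j$. For
$j < d$ we have
\[
\begin{split}
	\Phi_{j + 1} & = (1 + (r - 2)b_{r - 1})a_{j + 1} + b_{r - 1}(A_j + a_{j + 1}) \\
	& = (1 + (r - 1)b_{r - 1})(ra_j + A_j) + b_{r - 1}A_j = \Phi_j.
\end{split}
\]
Thus $a_d = \Phi_d = \Phi_1 = 1 + db_d$. Finally,
$(\eu - 2)d! - b_d = \sum_{i > d} d!/i!$ lies strictly between $0$ and $1/d$,
which gives $T_d = 1 + db_d$.\qed
\end{proof}

We can now prove the upper bound. It needs neither monotonicity nor unit steps.

\begin{proposition}
\label{prop:upper}
Let $n \geq 1$, and let $x^0, \ldots, x^k \in \Z^d$ satisfy
$\sum_t \norm{x^t - x^{t - 1}} \leq n$. Then $\conv\set{x^0, \ldots, x^k}$ has
$\bigO{n^{1 - 1/T_d}}$ vertices. In particular,
$B_d(n) \in \bigO{n^{1 - 1/T_d}}$.
\end{proposition}

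\begin{proof}
Let $I_1$ contain one index for each vertex. We construct non-empty sets
$I_1 \supseteq I_2 \supseteq \cdots$ and linearly independent integer vectors
$g^1, g^2, \ldots$. Write $\sigma_j = 4n/\abs{I_j}$, and let $U_j$ be the real
span of $g^1, \ldots, g^{j - 1}$. Since $\abs{I_1} \leq n + 1$, we have
$\sigma_j \geq 2$. At the start of round $j$ we require that
\begin{enumerate}
\item $\norm{g^i} \leq \sigma_i$ for $i < j$, and
\item the images modulo $U_j$ of the points $x^t$, $t \in I_j$, are distinct and
in convex position.
\end{enumerate}
Both conditions hold for $j = 1$. We stop if $\abs{I_j} \leq 2$. This happens for
some $j \leq d$, since $\R^d/U_d$ is a line.

Assume that $\abs{I_j} > 2$, and consider the differences $x^{t'} - x^t$, where
$t < t'$ are consecutive in $I_j$. There are at least $\abs{I_j}/2$ of them, and
their norms sum to at most $n$. Hence at least $\abs{I_j}/4$ of them have norm at
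most $\sigma_j$. We call these differences short.

Suppose that the short differences fall into $D$ classes modulo $U_j$. Pick one
short difference $z$ from each class, and form all the vectors
\[
	z + \sum_{i < j} k_i g^i, \qquad k_i \in \Z, \quad 0 \leq k_i \leq \sigma_j/\sigma_i.
\]
These are distinct integer vectors of norm at most $d\sigma_j$, and there are at
least $D\prod_{i < j}(\sigma_j/\sigma_i)$ of them. As at most $(3d\sigma_j)^d$
integer vectors have such a norm,
\[
	D \leq (3d)^d \sigma_j^{d - j + 1} \sigma_1 \cdots \sigma_{j - 1}.
\]

Let $g^j$ be a short difference from the most frequent class. Condition~2 implies
that $g^j \notin U_j$. Let $I_{j + 1}$ consist of the starting indices $t$ of the
short differences in this class. Proposition~\ref{prop:project}, applied in
$\R^d/U_j$, gives Condition~2 for the next round. Since
$\abs{I_{j + 1}} \geq \abs{I_j}/(4D)$, we obtain
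\[
	\sigma_{j + 1} \leq 4(3d)^d \sigma_j^{d - j + 1} \sigma_1 \cdots \sigma_{j}.
\]
By induction, $\sigma_j \in \bigO{\sigma_1^{a_j}}$, where $a_j$ is the increasing
sequence of Proposition~\ref{prop:recurrence}.

When we stop, $2n \leq \sigma_j \in \bigO{\sigma_1^{T_d}}$. Consequently,
$\abs{I_1} = 4n/\sigma_1 \in \bigO{n^{1 - 1/T_d}}$.\qed
\end{proof}

The proposition also covers streams of bounded integer vectors with $p$
coordinates, such as $p$ binary streams monitored together. Here the candidate
splits are the hull vertices of the points $(i, s_1 + \cdots + s_i)$,
see~\cite{mdfocus}, and we take $d = p + 1$. By walking around a spanning tree,
we get the same bound for the convex hull of any connected set of $n$ points in
the grid $\Z^d$.

\section{Constructing streams with many borders}\label{sec:lower}

Our goal in this section is a long increasing chain of lattice points in convex
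position. We prove a quantitative form of convexity, which will be needed in
Section~\ref{sec:memory}.

\begin{proposition}
\label{prop:chain}
There are constants $\gamma, C > 0$ such that for each large integer $N$ there
are $m \in \Omega(N^{1 - 2/(d + 1)!})$ non-negative points
$y^1, \ldots, y^m \in \Z^d$ and vectors $w^1, \ldots, w^m \in \R^d$ with the
following properties.
\begin{enumerate}
\item[(a)] Each coordinate of $y^j$ increases strictly with $j$, and
$\abs{y^m} \leq N$.
\item[(b)] Each $w = w^j$ has $1 \leq w_2, \ldots, w_d \leq C$ and
$w_1 = -1 - (w_2 + \cdots + w_d)$.
\item[(c)] $\ip{w^j}{y^j - y^k} \geq \gamma \norm{y^j - y^k}^2/N$ for all $j$ and
$k$.
\end{enumerate}
\end{proposition}

Let us describe the idea for $d = 3$, ignoring constants. We take $L^3$ short
generators of length $L$ in $\Z^3$, and $L^8$ long generators of length $L^4$ in
the plane $\Z^2 \times \set{0}$. For a generic direction $u$, the sum of the
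generators $h$ with $\ip{u}{h} > 0$ is a vertex of the zonotope that they span.
Increasing $u_3$ switches the short generators on one at a time and does not
affect the long ones. Once they are all on, we switch them off and add one long
generator, which is long enough to keep the chain moving forward. We visit
$L^{11}$ vertices along a path of length $L^{12}$.

We now give the general construction. Set $M = 10^d + 1$ and $K = 4M$. Given a
large integer $L$, define the scales $L_r$ and the margins $\delta_r$ by
\[
	L_d = L, \quad L_{r - 1} = KL_r^{r + 1}, \qquad
	\delta_1 = 1, \quad \delta_r = \frac{\delta_{r - 1}}{KL_r},
	\qquad r = 2, \ldots, d.
\]
Then $L_1 \in \Theta(L^{(d + 1)!/2})$. An integer vector is \emph{primitive} if
the greatest common divisor of its coordinates is 1. For $r = 2, \ldots, d$, let
$G_r$ be the set of primitive vectors $g \in \Z^d$ with
\[
\begin{gathered}
	10^rL_r < g_1 \leq (10^r + 1)L_r, \\
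	L_r < g_2, \ldots, g_r \leq 2L_r, \qquad g_{r + 1} = \cdots = g_d = 0.
\end{gathered}
\]
No two vectors of $G_r$ are parallel, and each has norm at most $ML_r$. In large
dilates of a fixed box in $\R^r$ the primitive vectors have density
$1/\zeta(r) > 1/2$. So for large $L$,
\begin{equation}
\label{eq:size}
	L_r^r/2 \leq \abs{G_r} \leq L_r^r
	\quad\text{and}\quad
	\sum_{g \in G_r} \norm{g} \leq ML_r^{r + 1} = L_{r - 1}/4.
\end{equation}

A \emph{state} is a tuple $(g^2, \ldots, g^d) \in G_2 \times \cdots \times G_d$.
Its \emph{direction} $u \in \R^d$ is defined by $u_1 = -1$ and
\[
	\ip{u}{g^r} = \delta_r, \qquad r = 2, \ldots, d.
\]
This system is triangular, and $u_r$ depends only on $g^2, \ldots, g^r$. Our first
step is to show that $u$ is bounded and is not too close to being orthogonal to a
short vector. Let $Q_r$ be the set of non-zero integer vectors that are supported
on the first $r$ coordinates and have norm at most $ML_r$.

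\begin{proposition}
\label{prop:margin}
Let $u$ be the direction of a state. Then $1 \leq u_r \leq 2 \cdot 10^r$ for
$r \geq 2$. Moreover, $\abs{\ip{u}{h}} \geq \delta_r$ for all $r \geq 1$ and
$h \in Q_r$.
\end{proposition}

\begin{proof}
We use induction on $r$, the case $r = 1$ being immediate. Let $r \geq 2$ and
write $g = g^r$. We have
\[
	u_rg_r = g_1 + \delta_r - \sum_{1 < c < r} u_cg_c,
\]
and the sum is between $0$ and $\frac{4}{9}10^rL_r$. Thus
$\frac{5}{18}10^r \leq u_r \leq 10^r + 2$, which gives the first claim.

Let $h \in Q_r$. If $h$ is parallel to $g$, then it is a non-zero integer multiple
of $g$, and we are done. Otherwise $h' = g_rh - h_rg$ is non-zero, is supported on
the first $r - 1$ coordinates, and has norm at most $2M^2L_r^2 \leq ML_{r - 1}$.
Hence $h' \in Q_{r - 1}$, and
\[
	g_r\abs{\ip{u}{h}} = \abs{\ip{u}{h'} + h_r\delta_r}
	\geq \delta_{r - 1} - ML_r\delta_r = 3ML_r\delta_r \geq g_r\delta_r,
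\]
which gives the second claim.\qed
\end{proof}

Next we determine which generators are switched on. For $h \in G_r$, define
\[
	t(h) = -\frac{1}{h_r}\sum_{c < r} u_ch_c,
	\quad\text{so that}\quad
	\ip{u}{h} = h_r(u_r - t(h)).
\]
The function $t$ on $G_r$ depends only on $g^2, \ldots, g^{r - 1}$.

\begin{proposition}
\label{prop:order}
Fix a state and $r \geq 2$. The values $t(h)$, $h \in G_r$, are distinct, and
$\ip{u}{h} > 0$ if and only if $t(h) \leq t(g^r)$. For any $H \subseteq G_r$,
\[
	\sum_{h \in H} \abs{\ip{u}{h}} \geq \frac{(\abs{H}L_r)^2}{4L_1}.
\]
\end{proposition}

\begin{proof}
For distinct $h, h' \in G_r$ the vector $h_rh' - h'_rh$ is in $Q_{r - 1}$. By
Proposition~\ref{prop:margin},
\[
	\abs{t(h) - t(h')} = \frac{\abs{\ip{u}{h_rh' - h'_rh}}}{h_rh'_r}
	\geq \frac{\delta_{r - 1}}{4L_r^2} = \frac{M\delta_r}{L_r}.
\]
On the other hand, $\ip{u}{g^r} = \delta_r$ gives
$0 < u_r - t(g^r) < \delta_r/L_r$. The first two claims follow.

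Suppose that $t(h)$ is the $j$th value above $u_r$. Then
$\abs{\ip{u}{h}} \geq (jM - 1)\delta_r$. If it is the $j$th value below $u_r$, then
$\abs{\ip{u}{h}}$ equals $\delta_r$ for $j = 1$ and is at least
$(j - 1)M\delta_r$ for $j \geq 2$. In all cases
$\abs{\ip{u}{h}} \geq j\delta_r$. If $H$ has $k$ values below $u_r$ and $k'$
above it, the sum in the statement is therefore at least
$\delta_r(k^2 + k'^2)/2 \geq \delta_r\abs{H}^2/4$.

It remains to check that $\delta_r/L_r^2 \geq 1/L_1$. We have equality for
$r = 2$, and for larger $r$ we have
$\delta_r/L_r^2 = \delta_{r - 1}/(KL_r^3) \geq \delta_{r - 1}/L_{r - 1}^2$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:chain}]
Choose the largest $L$ for which $dL_1 \leq N$. Then $L_1 \in \Theta(N)$ and
$L \in \Theta(N^{2/(d + 1)!})$. By Eq.~\ref{eq:size}, the number of states is
\[
	m \geq \prod_{r = 2}^d \frac{L_r^r}{2} = \prod_{r = 2}^d \frac{L_{r - 1}}{2KL_r}
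	= \frac{L_1}{(2K)^{d - 1}L} \in \Omega(N^{1 - 2/(d + 1)!}).
\]
We list the states lexicographically: two states that first differ in $G_r$ are
compared using the function $t$ on $G_r$, which they share. To a state with
direction $u$ we assign
\[
	v = \sum_{r = 2}^d \ \sum_{h \in G_r,\ \ip{u}{h} > 0} h,
	\qquad y = Fv, \qquad
	w = \Big(-1 - \sum_{c \geq 2} u_c,\ u_2, \ldots, u_d\Big),
\]
where $Fx = (x_1, x_1 + x_2, \ldots, x_1 + x_d)$. Note that
$\ip{w}{Fx} = \ip{u}{x}$ and $\norm{Fx} \leq 2\norm{x}$ for every $x$.
Property~(b) follows from Proposition~\ref{prop:margin}.

To prove~(a), consider two consecutive states that first differ in $G_r$, and let
$\Delta$ be the change in $v$. The contributions of $G_2, \ldots, G_{r - 1}$ do not
change. By Proposition~\ref{prop:order}, the contribution of $G_r$ gains exactly
one generator. By Eq.~\ref{eq:size}, the remaining contributions change by a
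vector of norm at most $\sum_{i > r} L_{i - 1}/4 \leq L_r/2$. Hence
$\Delta_1 \geq L_r$ and $\Delta_c \geq -L_r/2$ for all $c$, so each coordinate of
$F\Delta$ is positive. Eq.~\ref{eq:size} also gives $\norm{v} \leq L_1/2$, and so
$\abs{y} \leq dL_1 \leq N$.

To prove~(c), consider two states with directions $u, u'$ and sums $v, v'$. Let
$H_r$ be the set of $h \in G_r$ for which the non-zero numbers $\ip{u}{h}$ and
$\ip{u'}{h}$ have opposite signs. Then
$\norm{v - v'} \leq M\sum_r \abs{H_r}L_r$. Proposition~\ref{prop:order} and the
Cauchy--Schwarz inequality yield
\[
	\ip{u}{v - v'} = \sum_r \sum_{h \in H_r} \abs{\ip{u}{h}}
	\geq \sum_r \frac{(\abs{H_r}L_r)^2}{4L_1}
	\geq \frac{\norm{v - v'}^2}{4dM^2L_1}.
\]
This is~(c) with $\gamma = 1/(16M^2)$.\qed
\end{proof}

To turn the chain into a stream, we have to join its points with unit steps
without hiding them inside the hull. Given a non-negative integer vector $x$, let
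$W(x)$ be the sorted word with counts $x$, that is, $x_1$ copies of symbol 1,
then $x_2$ copies of symbol 2, and so on.

\begin{proposition}
\label{prop:lower}
$B_d(n) \in \Omega(n^{1 - 2/(d + 1)!})$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:chain} with $N = n$, and concatenate the words
$W(y^2 - y^1), \ldots, W(y^m - y^{m - 1})$. The result has length at most $n$, and
its count vectors include the points $y^j - y^1$. Fix $j$, and follow
$\ip{w^j}{P^i}$ as $i$ grows. By~(b), within each word this value first decreases
strictly and then increases strictly. So inside a word it is smaller than at one
of the two ends. By~(c), among the ends of the words it is uniquely maximized at
$y^j - y^1$. Hence all $m$ points are vertices of the hull.\qed
\end{proof}

Propositions~\ref{prop:upper}~and~\ref{prop:lower} together prove
Eq.~\ref{eq:main}.

\section{Bounding the memory of exact detectors}\label{sec:memory}

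A border need not become the optimal split for any continuation of comparable
length. Thus Proposition~\ref{prop:lower} does not by itself exclude a smaller
summary of the stream. In this section we exclude it.

We consider algorithms that read the sequence once, from left to right. The
\emph{memory} of such an algorithm is the number of bits that it keeps between two
entries. We place no limit on the computation done at each entry. Storing the
count vectors of the borders solves \textsc{Change} deterministically with
$\bigO{n^{1 - 1/T_d}\log n}$ bits.

\begin{proposition}
\label{prop:memory}
Assume that a randomized one-pass algorithm solves \textsc{Change} with
probability at least $2/3$ on each sequence of length at most $n$. Then it uses
$\Omega(n^{1 - 2/(d + 1)!})$ bits of memory. The same holds if it reports the
optimal score instead of an optimal index.
\end{proposition}

We use the lower bound for the index problem~\cite{knr}: if one party holds
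$X \subseteq J$ and sends a single message to another party, who holds $j \in J$
and has to decide whether $j \in X$ with probability at least $2/3$, then the
message needs $\Omega(\abs{J})$ bits, even with shared randomness. The set $X$
will determine which points of the chain the stream visits. The continuation will
tilt the score so that the $j$th point, if visited, is the optimum.

\begin{proof}
Let $R$ be a large integer constant, to be fixed below. Until then, hidden
constants do not depend on $R$. Apply Proposition~\ref{prop:chain} with
$N = \lfloor n/(3dR) \rfloor$. Set
\[
	a = (1, 3, \ldots, 3), \qquad z^k = RNa + y^k - y^1, \qquad
	J = \set{j \in \Z \mid m/4 \leq j \leq 3m/4}.
\]

\emph{The sequence.}
The sequence has three parts. The \emph{head} consists of $RN$ copies of $W(a)$,
and ends at the count vector $z^1$. Given $X \subseteq J$, the \emph{body} consists
of the words $W(z^{k'} - z^k)$ for consecutive elements $k < k'$ of
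$X \cup \set{1, m}$, and ends at $z^m$. The \emph{tail} depends only on $j \in J$,
and is defined as follows.

Write $w = w^j$ and $p = z^j/\abs{z^j} = a/\abs{a} + \bigO{1/R}$. Property~(b)
gives $\ip{a}{w} \geq 1$. So for large $R$ we have $\ip{p}{w} \geq 1/(4d)$, and
$p_c \geq 1/(4d)$ for all $c$. Consider
\[
	\phi(\lambda) = \sum_c p_c \exp(-\lambda w_c).
\]
We have $\phi(0) = 1$ and $\phi'(0) \leq -1/(4d)$, while $\phi''$ is bounded by a
constant on $[0, 1]$. Hence $\phi(\lambda_0) < 1$ for a constant
$\lambda_0 \in (0, 1)$. Also, $\phi(\lambda) \geq \eu^\lambda/(4d)$ for
$\lambda \geq 0$, since $w_1 \leq -1$. Thus $\phi(\lambda) = 1$ for some
$\lambda \in [\lambda_0, \log 4d]$. For this $\lambda$, the numbers
$p'_c = p_c\exp(-\lambda w_c)$ form a probability vector whose entries are bounded
below by a positive constant. Set
\[
	Y = z^j + \lfloor RNp' \rfloor,
\]
rounding each coordinate. For large $R$ we have $Y \geq z^m$. The tail is a word
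that leads from $z^m$ to $Y$ and stays within distance 1 of the segment between
them; we obtain one by following $z^m + \lfloor \theta(Y - z^m) \rfloor$ as
$\theta$ goes from 0 to 1. The total length is $\abs{Y} \leq 3dRN \leq n$.

The score of a split with count vector $x$ is
\[
	f(x) = \ell(x) + \ell(Y - x) - \ell(Y).
\]
This function does not depend on $X$. On the box $0 \leq x \leq Y$ it is convex and
non-negative, and $f(0) = f(Y) = 0$.

\emph{Splits in the body.}
Since $\partial\ell/\partial x_c = \log(x_c/\abs{x})$, we have
\[
	\nabla f(z^j) = \log p - \log p' + \bigO{1/(RN)} = \lambda w + \bigO{1/(RN)}.
\]
On the box $z^1 \leq x \leq z^m$, all coordinates of $x$ and $Y - x$ are in
$\Omega(RN)$, provided that $R$ is large. So on this box the second derivatives of
$f$ are in $\bigO{1/(RN)}$, and
\begin{equation}
\label{eq:grad}
	\nabla f(x) = \lambda w + \bigO{1/R}.
\end{equation}
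Let $k \neq j$ and $\rho = \norm{z^k - z^j}$. By~(a),
$\rho \geq \abs{k - j} \geq 1$. Taylor's formula and~(c) give
\begin{equation}
\label{eq:gap}
	f(z^k) - f(z^j) \leq -\frac{\lambda\gamma\rho^2}{N}
	+ \mathcal{O}\Big(\frac{\rho + \rho^2}{RN}\Big)
	\leq -\frac{\lambda_0\gamma(k - j)^2}{2N}
\end{equation}
for large $R$. We now fix $R$ so large that all of the above holds, and that the
gradient in Eq.~\ref{eq:grad} has the same signs as $w$, namely
$(-, +, \ldots, +)$. Then within each word of the body $f$ first decreases
strictly and then increases strictly. So a split inside such a word scores
strictly less than one of the two ends of the word.

\emph{Splits in the head and the tail.}
Their count vectors are within distance 3 of the segment from $0$ to $z^1$ or of
the segment from $z^m$ to $Y$. By convexity, $f$ is at most
$\max(f(z^1), f(z^m))$ on these segments. The function $\xi\log\xi$ changes by
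$\bigO{\log n}$ when $\xi \in [0, n]$ changes by a constant, and
$\ell(x) = \sum_c x_c\log x_c - \abs{x}\log\abs{x}$. Together with
Eq.~\ref{eq:gap} and $j \in J$, this shows that these splits score at most
\[
	f(z^j) - \Omega(m^2/N) + \bigO{\log n}.
\]
Since $m \in \Omega(N^{2/3})$, this is less than $f(z^j)$ for large $n$.

\emph{The reduction.}
If $j \in X$, then $\abs{z^j}$ is the only optimal index, and the optimal score is
$f(z^j)$. If $j \notin X$, then every score is less than $f(z^j)$. Moreover, the
index $\abs{z^j}$ is then inside a word of the body, so it is not optimal.

The first party runs the algorithm on the head and the body, and sends the
contents of the memory. The second party continues with the tail and reads from
either kind of output whether $j \in X$. Hence the memory has
$\Omega(\abs{J}) = \Omega(n^{1 - 2/(d + 1)!})$ bits.\qed
\end{proof}

For $d = 2$ the proposition shows that the $\bigO{n^{2/3}}$ counters stored
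in~\cite{tatti} are optimal for the exact problem, up to a logarithmic factor.
Adding a third symbol raises the requirement to $\Omega(n^{11/12})$ bits.

\section{Related work}\label{sec:related}

Our starting point is the detector of Tatti~\cite{tatti}, which restricts the
search to borders and then approximates the best one. Its worst-case space bound
comes from Calders et al.~\cite{calders}. Romano et al.~\cite{focus} and Ward et
al.~\cite{ward} use the same candidates for Gaussian data and for one-parameter
exponential families, where random data leaves logarithmically many of them.

The closest work for larger alphabets is by Pishchagina et al.~\cite{mdfocus}.
They show that hull vertices suffice for exponential families with $p$
parameters. Using results of Kabluchko et al.~\cite{kvz}, they bound the expected
number of vertices by $\bigO{\log^p n}$ for independent observations from a fixed
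continuous distribution. Our bounds concern the same candidates on arbitrary
discrete data.

In geometry, the exponent $2/3$ goes back to Jarn\'ik~\cite{jarnik}, who built
extremal polygons from primitive vectors. For $d = 2$ our two arguments are
essentially his. Andrews~\cite{andrews} proved that a full-dimensional lattice
polytope of volume $V$ has $\bigO{V^{(d - 1)/(d + 1)}}$ vertices. The hull of a
path can have volume of order $n^d$, so this gives only $\bigO{n^{3/2}}$ for
$d = 3$. The largest volume of the hull of a connected set of cubes was found by
Kurz~\cite{kurz}. Zonotopes generated by short primitive vectors were studied by
Deza et al.~\cite{deza}. Our construction adds up zonotopes of this kind in nested
subspaces and at separated scales. Passing repeatedly to a frequent difference,
as we do in Section~\ref{sec:upper}, is the method of Szemer\'edi's cube
lemma~\cite{szemeredi}.

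A related line of work asks whether long lattice walks must contain collinear
points. Cambie and Kalviainen~\cite{cambie} gave an infinite walk with bounded
steps in $\Z^3$ that has no collinear triple, and Shallit~\cite{shallit} gave such
a walk with unit steps in $\mathbb{N}^{16}$. So collinearity alone does not force
even one index to be pruned. Proposition~\ref{prop:upper} shows that convex
position, in contrast, fails for all but a vanishing fraction of the points, in
every dimension.

\section{Conclusions}\label{sec:conclusions}

We showed that exact pruning keeps polynomially fewer than $n$ candidates on every
stream over a fixed alphabet, and that in the worst case the exponent is
$1 - \Theta(1/(d + 1)!)$, with absolute constants. The same is true of the memory
needed by the best one-pass algorithm for the optimal split. The results are
asymptotic. The constant factors in our construction are very large, and we have
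not tried to reduce them.

The exact exponent remains open for $d \geq 3$. The gap has a single source, the
factor $\sigma_1 \cdots \sigma_{j - 1}$ in the bound for $D$ in the proof of
Proposition~\ref{prop:upper}. Without it the recurrence would give exactly
$(d + 1)!/2$. The factor reflects that a projection of $\Z^d$ can be denser than
the coordinate sublattices used in our construction. We conjecture that the lower
bound has the correct exponent.

Our lower bounds concern the optimal split in an arbitrary window, and the windows
that we construct may have large scores. A detector that restarts as soon as the
score exceeds a logarithmic threshold sees a smaller class of windows. Our upper
bound applies to these as well, but their exact worst case is a separate
question.

\appendix
\section{Proof of Proposition~\ref{prop:hull}}

\begin{proof}
The points $P^0$ and $P^n$ are vertices, since they uniquely minimize and maximize
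the sum of the coordinates. Let $0 < i < n$.

Assume that $i$ is a border with weights $w$. Choose $\mu$ strictly between the
averages of the intervals ending at $s_i$ and those of the intervals starting at
$s_{i + 1}$, and set $u_c = \mu - w_c$. Then $\ip{u}{P^i - P^j} > 0$ for all
$j \neq i$, so $P^i$ is a vertex. Conversely, a vertex has a vector $u$ with this
property. With weights $-u$, the intervals ending at $s_i$ have negative averages
and those starting at $s_{i + 1}$ have positive averages.

For the second claim, note that $\ell(x) = \sup_p \sum_c x_c\log p_c$, where $p$
ranges over positive probability vectors. Hence $\ell$ is convex, and so is
$x \mapsto \ell(x) + \ell(P^n - x)$. A convex function on a polytope attains its
maximum at a vertex.\qed
\end{proof}

\end{document}
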